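# How Much Does a Past Light-Cone Know About the Future? A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local prediction of a random field forecasts a point's future light-cone from its past light-cone, both cut off at some depth $n$. I ask how the information shared by the two cones grows with $n$, and find the exact order for a standard stochastic cellular automaton, the totally asymmetric exclusion process with sublattice-parallel update. For all non-degenerate parameters, the predictive information lies between two constant multiples of $n^{1/3}$. The statistical complexity, by contrast, is of order $n$, and the causal states never stabilize. Changing one transition probability makes the dynamics diffusive and raises the predictive information to at least order $n^{1/2}$. The upper bound comes from showing that past and future consult an intermediate random walk at places which repel each other.

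## 1 Introduction

Shalizi (2003) attaches two numbers to each point of a random field on a network. The *predictive information* is the mutual information between the point's past and future light-cones. The *statistical complexity* is the information in the local causal state, the minimal sufficient statistic of the past cone. The first never exceeds the second. Shalizi notes that the first may be infinite, and he analyzes his reconstruction algorithm on the hypothesis that cones of some finite depth separate the states. Applications have used shallow cones, of depth three in Shalizi et al. (2006). What happens as the cutoff is removed?

The geometry sets this apart from the corresponding question about time series (Grassberger, 1986; Bialek, Nemenman and Tishby, 2001). The two cones touch only at their tips. Anything else they share must cross a noisy region which belongs to neither. Aaronson, Carroll and Ouellette (2014) remarked that slow dynamics keeps the shared information large, but gave no rate. Wang, Liang and Yang (2026) and Iadecola (2026) study conditional mutual information in the histories of conserved charges, by Gaussian hydrodynamics and simulation. I know of no interacting stochastic field for which a rate of divergence between light-cones has been established.

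One can guess the answer. At distance $k$ from the tips, the crossing takes time of order $k$. In one dimension, a conserved density with dynamic exponent $z$ keeps, over that time, the fluctuations of wavelength above $k^{1/z}$. If each surviving mode carries a bounded amount of information, *and nothing else gets across*, the total is $\sum_{k\le n}k^{-1/z}\asymp n^{1-1/z}$. In the Kardar–Parisi–Zhang class $z=3/2$, which suggests $n^{1/3}$.

I prove this for a family of automata in that class. The difficulty is the clause in italics. Correlation functions give only lower bounds on information. Coalescence of optimal paths (Basu, Sarkar and Sly, 2019; Hammond, 2019) suggests that, given the noise, the future depends on the past through about $n^{1/3}$ integers. But each of these takes $\log n$ bits to write down. To get the exact order, I run the dynamics both forward and backward from a surface between the cones. Each cone then depends on a sparse set of points of that surface. The two sets avoid each other, so the cones share only coarse information.

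Section 2 defines the field and collects tools, which are known in substance. Section 3 treats the causal states. Section 4 gives lower bounds on the predictive information, and Section 5 the matching upper bound.

## 2 Notation and Preliminaries

### 2.1 The Network and the Random Field

The graph is $\mathbb Z$, and disturbances travel at speed at most one. Fix $p\in(0,1)$ and $\theta\in\mathbb R$.

**Definition 1 (The Gas).** The field is $X(v,t)=(a,b)\in\{0,1\}^2$, where $a$ marks a left-moving particle and $b$ a right-moving one. At each tick, every particle moves one step. A particle which arrives alone at a vertex is kept, and two which arrive together annihilate. A vertex at which none arrives creates a pair with probability $p$, independently of everything else.

Define $\alpha,\beta\in(0,1)$ by
$$\frac{\alpha}{1-\alpha}=\sqrt p\,e^{\theta},\qquad \frac{\beta}{1-\beta}=\sqrt p\,e^{-\theta}.$$
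Since $\alpha\beta=p(1-\alpha)(1-\beta)$, the rule at a vertex is in detailed balance with independent bits $a\sim\mathrm{Ber}(\alpha)$ and $b\sim\mathrm{Ber}(\beta)$. Throughout, $X$ is the stationary field with this product law at each time.

The gas is the discrete Hammersley process (Seppäläinen, 1997; Basdevant et al., 2016). Replacing $a$ by $1-a$ turns it into the exclusion process of the abstract (Priezzhev and Schütz, 2008).

The cones of depth $n$ are
$$L_n^-=\{X(u,-\tau):0\le\tau<n,\ |u|\le\tau\},\qquad L_n^+=\{X(u,\tau):1\le\tau\le n,\ |u|\le\tau\}.$$
The causal state $S_n$ is the class of $L_n^-$, two pasts being equivalent when they give $L_n^+$ the same conditional law. Put
$$I_n=I[L_n^-;L_n^+],\qquad \mathcal C_n=I[S_n;L_n^-]=H[S_n].$$
Logarithms are natural. The positive constants $c,C$ depend only on $p$ and $\theta$, and may change from line to line.

### 2.2 Heights and Time Reversal

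The points with $v+t$ even and those with $v+t$ odd carry independent copies of one process. Label the even points by $(i,j)\in\mathbb Z^2$, where $v=i-j$ and $t=i+j$. Picture $(i,j)$ as the unit *cell* with that north-east corner, and give the cell a coin $\xi(i,j)\sim\mathrm{Ber}(p)$ which decides pair creation.

Because $a-b$ is conserved, there is a height function $h$, defined up to a constant, with
$$a(i,j)=h(i,j)-h(i-1,j),\qquad b(i,j)=h(i,j)-h(i,j-1).$$
The rule becomes
$$h(i,j)=\max\{h(i-1,j),\ h(i,j-1),\ h(i-1,j-1)+\xi(i,j)\}.\tag{1}$$

**Proposition 1.**

(a) The increments of $h$ along a down-right path are independent of each other and of the coins above the path. They are $\mathrm{Ber}(\alpha)$ on horizontal edges and $\mathrm{Ber}(\beta)$ on vertical ones.

(b) The field $-h(-i,-j)$ has the law of $h$. The field $h(j,i)$ has the law of $h$ with $-\theta$ in place of $\theta$.

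(c) Let $\Gamma$ be the staircase through the points with $i+j\in\{-1,0\}$. The field can be generated from three independent ingredients: its increments along $\Gamma$; coins $W^+$ above $\Gamma$, used in (1); and coins $W^-$ below $\Gamma$, used in the half-turned rule.

This is the Burke property; see Ciech and Georgiou (2019, Section 3). Part (a) follows by advancing the path one cell at a time. The reflection in (b) is a symmetry of the rule. The remaining statements hold because, by detailed balance, the stationary chain runs backward under the same rule.

Consider paths with steps $(1,0)$, $(0,1)$ and $(1,1)$, where a diagonal step collects the coin of the cell it crosses. Let $G(z,y)$ be the largest total collected on the way from $z$ to $y$, or $-\infty$ if there is no path. Iterating (1) gives $h(y)\ge h(z)+G(z,y)$. If $y$ is the north-east corner of a box, tracing (1) backward gives
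$$h(y)=\max_q\,[h(q)+G(q,y)],\tag{2}$$
with $q$ ranging over the south and west sides. Say that the box is *fed from the south* if some point of the south side attains this maximum, and likewise for the west.

Write $z\preceq z'$ when $z'$ is weakly south-east of $z$. If $z\preceq z'$ and $q\preceq q'$, then paths from $z$ to $q'$ and from $z'$ to $q$ must share a vertex. Exchanging their tails gives the *crossing inequality*
$$G(z,q')+G(z',q)\le G(z,q)+G(z',q').\tag{3}$$

### 2.3 Where Optimal Paths Start

Let
$$\kappa(\theta)=\frac{\beta(1-\beta)}{\alpha(1-\alpha)}=p\left(\frac{1+\sqrt p\,e^\theta}{p+\sqrt p\,e^\theta}\right)^2,$$
and note that $\kappa'<0$. The following lemma transcribes to the gas an argument of Emrah, Janjigian and Seppäläinen (2020, 2023), which rests on an identity of Rains.

**Lemma 1.** Consider a box of width $m$ and height $k$, and let $0<r\le k^{1/3}$.

- If $m\le\kappa k-rk^{2/3}$, the box is fed from the south with probability at most $e^{-cr^3}$.
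- If $m\ge\kappa k+rk^{2/3}$, the box is fed from the west with probability at most $e^{-cr^3}$.

The constant is uniform for $\theta$ in compact sets.

*Proof.* Give the south side independent increments with odds $\sqrt p\,e^s$, and the west side independent increments with odds $\sqrt p\,e^{-t}$. Couple these monotonically in $s$ and $t$. Let $h_{s,t}$ be the resulting rise from the south-west corner to the north-east corner.

This rise is the sum of the south and east increments. Tilting the south increments by $e^{t-s}$ makes the box stationary with parameter $t$, so Proposition 1(a) gives
$$\mathbf E\,e^{(t-s)h_{s,t}}=e^{F(t)-F(s)},\qquad F(t)=m\log(1+\sqrt p\,e^t)-k\log(1+\sqrt p\,e^{-t}).$$
Here $F''(t)=\alpha(t)(1-\alpha(t))\,(m-\kappa(t)k)$.

Suppose the box is fed from the south at $s=t=\theta$. Raising the south increments and lowering the west ones preserves this. Hence $h_{\theta+\delta,\theta+2\delta}=h_{\theta+\delta,\theta}$ for $\delta>0$. By Cauchy–Schwarz, the probability is at most
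$$\mathbf E\,e^{\frac\delta2(h_{\theta+\delta,\theta+2\delta}-h_{\theta+\delta,\theta})}\le e^{\frac12[F(\theta+2\delta)-2F(\theta+\delta)+F(\theta)]}.$$
Take $\delta$ to be a small multiple of $rk^{-1/3}$. Then $F''\le-crk^{2/3}$ on $[\theta,\theta+2\delta]$, which proves the first claim.

For the second, compare $h_{\theta-2\delta,\theta-\delta}$ with $h_{\theta,\theta-\delta}$ in the same way, using $F''\ge crk^{2/3}$ on $[\theta-2\delta,\theta]$. ∎

## 3 The Local Causal States of the Gas

Write $x_j=b(0,-j)$ and $y_i=a(i,0)$. The bits $x_0,\dots,x_{n-1}$ are the particles leaving the right edge of $L_n^-$. The bits $y_1,\dots,y_n$ lie on the right edge of $L_n^+$. An optimal predictor must remember every one of the $x_j$.

**Theorem 1 (Linear Complexity).** Let $\eta$ be the sum of the entropies of $\mathrm{Ber}(\alpha)$ and $\mathrm{Ber}(\beta)$. Then $S_n$ takes at least $4^n$ values, and
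$$n\eta\le\mathcal C_n\le2n\eta .$$

*Proof.* Apply Proposition 1(a) to the quadrant with corner $(-n,-n)$. It shows that the even part of $L_n^+$ is a function of the $2n$ bits $b(0,-j)$, $a(-j,0)$, $0\le j<n$, and of variables independent of $L_n^-$. The odd part likewise needs $2(n-1)$ bits. Together these bits are sufficient, which gives the upper bound.

For the lower bound, I show that $S_n$ determines $x=(x_0,\dots,x_{n-1})$. By reflection it then determines the other $n$ even bits too, and all $2n$ are independent.

Normalize $h(0,0)=0$, so that $h(0,-j)=-s_j$ with $s_j=x_0+\dots+x_{j-1}$. In the box $[0,n]\times[-n,0]$, the coins and the south increments are independent of $L_n^-$. Suppose $x$ and $\tilde x$ first differ at index $r$, with $x_r=1$ and $\tilde x_r=0$. Put $m=s_r+1\le n$, and run both with the same coins and south increments.

A path gains at most one per column. So under $x$, the south side and the west points below $(0,-r)$ contribute at most $0$ to (2) at $y=(m,0)$. The point $(0,0)$ contributes $0$. Therefore
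$$h(m,0)=\max_{j\le r}\,[-s_j+G((0,-j),(m,0))].$$
Under $\tilde x$ the same terms are present, together with $-(m-1)+G((0,-r-1),(m,0))$. Thus $h(m,0)$ is at least as large under $\tilde x$ as under $x$.

With positive probability, the coins in the box equal $1$ exactly at the cells $(i,i-r-1)$, $1\le i\le m$. The extra term is then $1$. For $j\le r$ we have $G((0,-j),(m,0))=(m-1-r+j)^+\le s_j$, so the common terms are at most $0$.

Hence $h(m,0)=y_1+\dots+y_m$ has strictly larger conditional mean under $\tilde x$, and the two pasts lie in different states. ∎

## 4 Lower Bounds on the Predictive Information

Information gets across if the effect of each incoming particle stays localized.

**Lemma 2.** Let $(x_j)$ and $(y_i)$ each be a sequence of i.i.d. non-constant bits, and let $0<\gamma<1$. Suppose there are $\kappa,K,c>0$ such that
$$\mathrm{Cov}\Big(x_j,\sum_{i\in Q}y_i\Big)\le-c$$
for all large $j$ and every interval $Q$ containing the integers within $Kj^\gamma$ of $\kappa j$. Then $I[x_0,\dots,x_{n-1};y_1,\dots,y_n]\ge c'n^{1-\gamma}$ for some $c'>0$ and all large $n$.

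*Proof.* Let $N$ be a small multiple of $n$, and choose order $N^{1-\gamma}$ disjoint blocks of length $\lfloor N^\gamma\rfloor$ in $[N,2N]$. For each block, one interval $Q\subset[1,n]$ of length $O(N^\gamma)$ serves all its members.

Let $U$ and $V$ be the standardized sums of the $x_j$ over the block and of the $y_i$ over $Q$. Then $\mathbf E[UV]\le-c$. Both variables are uniformly sub-Gaussian, so an independent copy $V'$ of $V$ satisfies $\log\mathbf Ee^{-\lambda UV'}\le C\lambda^2$ for small $\lambda$. The Donsker–Varadhan inequality gives
$$I[U;V]\ge-\lambda\,\mathbf E[UV]-C\lambda^2,$$
which is a positive constant for a suitable $\lambda$. The blocks are independent, so the total information is at least the sum over blocks. ∎

**Proposition 2.** For the gas, $I_n\ge cn^{1/3}$ for all $n\ge1$.

*Proof.* Normalize $h(0,0)=0$ and apply (2) to the box $[0,i]\times[-j-1,0]$. This gives
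$$h(i,0)=\max(A,\,B-x_j).$$
Here $A$ is the best contribution from the points $(0,-j')$ with $j'\le j$, and $B$ is the best from the south side when $x_j=0$. The pair $(A,B)$ is independent of $x_j$, so
$$\mathrm{Cov}(x_j,h(i,0))=-\beta(1-\beta)\,\mathrm P(B>A).$$

If $B>A$, this box is fed from the south. If $B\le A$, the box $[0,i]\times[-j,0]$ is fed from the west. Take $K$ and $j$ large. By Lemma 1, $\mathrm P(B>A)\le1/4$ when $i\le\kappa j-Kj^{2/3}$, and $\mathrm P(B>A)\ge3/4$ when $i\ge\kappa j+Kj^{2/3}-1$.

Subtracting verifies the hypothesis of Lemma 2 with $\gamma=2/3$. For small $n$, note that $I_n\ge I_1>0$, because $x_0=1$ forces $y_1=0$. ∎

The exponent depends on the dynamics, and not only on the shape of the cones.

**Proposition 3.** Modify the gas so that colliding particles annihilate only with probability $p$, and otherwise pass through each other. In the stationary product state with $\alpha=1-\beta\in(0,1)$, we have $I_n\ge cn^{1/2}$ for large $n$.

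*Proof.* Each cell now exchanges the bits $b$ and $1-a$ with probability $p$, and otherwise leaves them alone. So these bits, which are i.i.d., are carried along random lines that turn with probability $p$ in each cell. Consequently $-\mathrm{Cov}(x_j,y_i)$ is $\beta(1-\beta)$ times the probability that the line carrying $x_j$ leaves row $0$ at column $i$.

In its first row, this line moves a geometric distance. In each of the next $j$ rows it moves, independently, a distance which is $0$ with probability $1-p$ and otherwise geometric with mean $1/p$. Its exit column therefore has mean $j+1/p$ and variance $O(j)$. Chebyshev's inequality verifies the hypothesis of Lemma 2 with $\kappa=1$ and $\gamma=1/2$. ∎

## 5 Structure of the Dependence Between the Cones

The staircase $\Gamma$ passes between the two cones, and the height along it is a random walk. Section 5.1 identifies the points at which each cone consults this walk. Section 5.2 shows that the two sets of points repel, and Section 5.3 turns repulsion into a bound on information.

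### 5.1 Past and Future Roots

Take the half of $\Gamma$ running south-east from $(0,-1)$. Until Section 5.4, move that point to the origin and set its height to zero. The half-staircase then consists of the points $z_k=(\lceil k/2\rceil,-\lfloor k/2\rfloor)$, $k\ge0$.

The walk $Z_k=h(z_k)$ has independent steps, alternately $\mathrm{Ber}(\alpha)$ and $-\mathrm{Ber}(\beta)$. Tracing the forward and the half-turned rules back to the staircase gives
$$h(i,0)=\max_{k\ge0}\,[Z_k+G(z_k,(i,0))],\qquad h(0,-j)=\min_{k\ge0}\,[Z_k-G^-((0,-j),z_k)].\tag{4}$$
Here $G$ uses only $W^+$, and $G^-$ is its analogue for $W^-$.

**Definition 2 (Roots).** The set $R^+$ of *future roots* consists of all $k\ge1$ which attain the maximum in (4) for some $1\le i\le n$. The set $R^-$ of *past roots* consists of all $k\ge1$ which attain the minimum for some $1\le j\le n$.

Both sets lie in $[1,2n+1]$.

### 5.2 Repulsion Between the Roots

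Near a future root, $Z$ must stay below a certain independent walk. Near a past root, it must stay above another. Three walks seldom remain in order for long.

**Lemma 3.** Consider three independent walks with a common sequence of step laws. Suppose the steps are independent, and each takes two consecutive integer values with probabilities in $[\varepsilon,1-\varepsilon]$. Start the walks at $-g$, $0$ and $g$, for an integer $g\ge1$. The probability that they stay strictly ordered for $L$ steps is at most $C_\varepsilon g^3L^{-3/2}$.

*Proof.* I use the reflection argument of Karlin and McGregor (1959). The function
$$f(w_1,w_2,w_3)=\mathrm{sgn}(w_2-w_1)+\mathrm{sgn}(w_3-w_2)-\mathrm{sgn}(w_3-w_1)$$
is antisymmetric, and equals $1$ on strictly increasing triples. The walks cannot change order without meeting. Exchanging two of them after the first meeting shows that the desired probability is the mean of $f$ at time $L$.

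Let $\pi$ be the law of the difference of two independent $L$-step displacements. The mean of $f$ is $2\psi(g)-\psi(2g)$, where $\psi(g)=\sum_{d=1}^g[\pi(d)+\pi(d-1)]$.

The characteristic function of $\pi$ lies between $0$ and $e^{-cLt^2}$ over one period centered at $0$. Fourier inversion then gives $0\le\pi(0)-\pi(d)\le Cd^2L^{-3/2}$. The terms in $\pi(0)$ cancel from $2\psi(g)-\psi(2g)$, and the bound follows. ∎

**Lemma 4 (Repulsion).** For all integers $k,\ell\ge1$, and uniformly in $n$,
$$\mathrm P\big(R^-\text{ and }R^+\text{ both meet }[k,k+\ell]\big)\le C\,(\ell/k^{2/3})^{5/4}.$$

*Proof.* Put $T=k^{2/3}$ and $\rho=T/\ell$. We may assume that $\rho$, and hence $k$, is large. Let
$$J=[k,k+\ell],\qquad r=\log\rho,\qquad L=\lfloor T/r^2\rfloor,\qquad k^*=k+\ell+L\le k+T.$$
Call an event *negligible* if its probability is at most $Ce^{-cr^2}$, which is $O(\rho^{-5/4})$. Steps 1 and 2 use the comparison with stationary models developed by Cator and Pimentel (2015) and by Balázs, Busani and Seppäläinen (2020).

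*Step 1: a root in $J$ serves no target far to the left.* Let $d=k/2+O(1)$ be the distance from $z_k$ up to row $0$. Let $y_0$ be the point of that row lying $\lfloor\kappa d-rT\rfloor$ columns to the right of $z_k$.

Suppose that some $m\ge k$ attains the maximum in (4) for a point $y\preceq y_0$ of row $0$. If some $w<m$ attains it for $y_0$, then (3) shows that $m$ does too. So in any case some index at least $k$ attains the maximum for $y_0$. Its optimal path meets the south side of the box with corners $z_k$ and $y_0$, so that box is fed from the south. By Lemma 1, this is negligible.

*Step 2: a comparison walk.* Let $\theta'=\theta+Krk^{-1/3}$, where $K$ is a large constant. Consider the two half-lines running west and south from $y_0$, which I call the north side and the east side. Define $\hat h$ on them to vanish at $y_0$ and to increase away from it by fresh independent increments. These are $\mathrm{Ber}(\alpha(\theta'))$ on the north side and $\mathrm{Ber}(\beta(\theta'))$ on the east side. For $z$ south-west of $y_0$, put
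$$\hat h(z)=\max_q\,[G(z,q)+\hat h(q)],$$
with $q$ ranging over the two sides.

After a half-turn, $\hat h$ is a stationary height function with parameter $\theta'$. Hence $U^+_w=-\hat h(z_w)$, for $k\le w\le k^*$, is a walk whose steps have the laws of those of $Z$, with $\theta'$ in place of $\theta$. It depends only on $W^+$ and the fresh increments.

The box with corners $z_{k^*}$ and $y_0$ has height $d'\in[d,d+T]$ and width at least $\kappa d-(r+2)T$. Since $\kappa'<0$, for $K$ large this width exceeds $\kappa(\theta')d'+rT$. By Lemma 1, it is negligible that $\hat h(z_{k^*})$ is attained on the east side.

If some $\hat h(z_w)$ with $w\le k^*$ were attained on the east side, (3) would force the same for $z_{k^*}$. So, off a negligible event, each $\hat h(z_w)$ with $k\le w\le k^*$ is attained at a north point $q\preceq y_0$.

Now let $m\in R^+\cap J$. By Step 1, off a negligible event it attains the maximum for some $y\succeq y_0$. For $m\le w\le k^*$, with $q$ as above, we have
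$$Z_w+G(z_w,y)\le Z_m+G(z_m,y),\qquad G(z_m,y)+G(z_w,q)\le G(z_m,q)+G(z_w,y).$$
Adding these, and then adding $\hat h(q)$, gives $Z_w+\hat h(z_w)\le Z_m+\hat h(z_m)$. That is,
$$Z_w-U^+_w\le Z_m-U^+_m\qquad(m\in R^+\cap J,\ m\le w\le k^*).\tag{5}$$

*Step 3: the time-reversed statement.* By Proposition 1, the field $-h(-j,-i)$ is stationary with parameter $-\theta$, and $W^-$ serves as its forward coins. This map turns past roots into future roots. It replaces the staircase by the one which starts with a vertical step, to which Steps 1 and 2 apply without change.

We obtain a walk $U^-$ with parameter $\theta-O(rk^{-1/3})$, depending only on $W^-$ and further fresh increments. Off a negligible event,
$$Z_w-U^-_w\ge Z_m-U^-_m\qquad(m\in R^-\cap J,\ m\le w\le k^*).\tag{6}$$
The walks $U^-$, $Z$ and $U^+$ are independent.

*Step 4: three ordered walks.* Put $g=\lceil r\sqrt\ell\,\rceil$. The drift of $Z-U^\pm$ across $J$ is $O(r\sqrt{\ell/\rho})$. By Hoeffding's maximal inequality, both differences oscillate by less than $g$ on $J$, off a negligible event.

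If both sets of roots meet $J$, then (5) and (6) give, with $e=k+\ell$,
$$U^-_w-U^-_e-g\;<\;Z_w-Z_e\;<\;U^+_w-U^+_e+g\qquad(e\le w\le e+L).$$
If all three walks had parameter $\theta$, Lemma 3 would bound the probability of this by $Cr^6\rho^{-3/2}$.

The actual step probabilities differ from those by $O(rT^{-1/2})$, over $L\le T/r^2$ steps. So the likelihood ratio has a bounded tenth moment. Hölder's inequality bounds the actual probability by $C(r^6\rho^{-3/2})^{9/10}\le C\rho^{-5/4}$. ∎

What matters below is that the exponent $5/4$ exceeds $1$.

### 5.3 Two Observers of One Random Walk

The next lemma makes no reference to the gas. Two observers look at a random walk, at places which may depend on the walk itself. What they learn in common is bounded by how much those places interleave.

Let $N$ be a power of two, and let $R^-,R^+\subset\{1,\dots,N\}$. A dyadic interval $(j\ell,(j+1)\ell]\subset(0,N]$ of length $\ell\ge2$ is *mixed* if the enlarged interval $((j-1)\ell,(j+2)\ell]$ meets both sets. Let $M$ be one plus the number of mixed intervals.

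**Lemma 5 (Interleaving).** Let $Z_0=0,Z_1,\dots,Z_N$ be a walk with steps as in Lemma 3, and let $W$ be independent of $Z$. Let $R^\pm$ be functions of $(Z,W)$. Suppose there are functions $f^\pm$ such that
$$Y^\pm=f^\pm(W,D,Z|_D)\quad\text{whenever }R^\pm\subset D\subset\{1,\dots,N\}.$$
Then $I[Y^-;Y^+\mid W]\le C_\varepsilon\,\mathbf EM$.

*Proof.* Starting from $(0,N]$, bisect intervals for as long as they are mixed. The parent of a mixed interval is mixed, so this yields a binary tree with $M$ leaves. Write the leaves as $J_i=(e_{i-1},e_i]$, with lengths $\ell_i$.

Color a leaf of length at least two *red* if it meets $R^-$, and *blue* if it meets $R^+$. All other leaves, including all singletons, are *neutral*. No leaf has both colors. Nor is a red leaf adjacent to a blue one, since the longer of the two would then be mixed.

*Step 1: a short coarse description.* Let $\bar Z_k=Z_k-\mathbf EZ_k$. Let $V$ consist of the tree, the colors, and the integers $\nu_i=\lfloor\bar Z_{e_i}/\sqrt{\ell_i}\rfloor$. I claim that
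$$H[V]\le C\,\mathbf EM.\tag{7}$$

The tree and the colors have a prefix code of length $O(M)$. Put $u_i=|\bar Z_{e_i}-\bar Z_{e_{i-1}}|/\sqrt{\ell_i}$, and set $\nu_0=0$, $\ell_0=\ell_1$. Then $\nu_i$ differs from $\lfloor\nu_{i-1}\sqrt{\ell_{i-1}/\ell_i}\rfloor$ by at most $u_i+\sqrt{\ell_{i-1}/\ell_i}+2$. So the $\nu_i$ can be coded in length
$$C\sum_i\big(1+u_i+|\log(\ell_{i-1}/\ell_i)|\big).$$
The logarithms sum to $O(M)$, because the tree distances between successive leaves add up to at most twice the number of edges.

For any fixed tree, the $u_i$ are independent, and Hoeffding's lemma gives $\mathbf Ee^{u_i}\le2e^{1/8}<e$. There are at most $4^{m-1}$ trees with $m$ leaves. Summing over all trees gives, for the random one,
$$\mathbf E\exp\Big(\sum_iu_i-3M\Big)\le\sum_{m\ge1}4^{m-1}e^{-2m}<1 .$$
Jensen's inequality yields $\mathbf E\sum_iu_i\le3\,\mathbf EM$, which proves (7).

*Step 2: dividing the fine detail.* Let $Q^-$ record the steps of $Z$ in the red leaves, and the value $Z_{e_i}$ for each neutral leaf followed immediately by a red one. Let $Q^+$ record the steps in the blue leaves, and $Z_{e_i}$ for every other neutral leaf.

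The description $V$ fixes $Z$ at singleton leaves. Every maximal run of leaves of one color starts at $0$ or just after a neutral leaf. Hence $(V,Q^-)$ determines $Z$ on all red and singleton leaves, and these cover $R^-$. So $Y^-$ is a function of $(W,V,Q^-)$, and likewise $Y^+$ of $(W,V,Q^+)$. It follows that
$$I[Y^-;Y^+\mid W]\le H[V]+I[Q^-;Q^+\mid V,W].\tag{8}$$

*Step 3: the fine detail is nearly independent.* Let $\Lambda$ be the sum, over all steps in colored leaves, of minus the logarithm of the unconditional probability of the value taken by that step. Given $V$, each $Z_{e_i}$ has at most $2\sqrt{\ell_i}$ possible values. Gibbs' inequality, applied separately to $Q^-$ and $Q^+$, gives
$$H[Q^-|V,W]+H[Q^+|V,W]\le\mathbf E\Big[\Lambda+\sum_{\text{neutral}}\log\big(2\sqrt{\ell_i}\big)\Big].$$

On the other hand, a value of $(V,Q^-,Q^+)$ specifies the leaves, the steps in each colored leaf, and the total displacement across each neutral leaf. A prescribed displacement over $\ell$ steps has probability at most $C/\sqrt\ell$. Since the steps are independent of each other and of $W$,
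$$H[V,Q^-,Q^+\mid W]\ge\mathbf E\Big[\Lambda+\sum_{\text{neutral}}\log\big(\sqrt{\ell_i}/C\big)\Big].$$

Subtracting cancels both $\Lambda$ and the logarithms of the lengths, leaving $I[Q^-;Q^+|V,W]\le H[V]+C\,\mathbf EM$. Combine this with (7) and (8). ∎

### 5.4 The Cube-Root Law

**Theorem 2 (Cube-Root Law).** For every $p\in(0,1)$ and $\theta\in\mathbb R$ there are constants $0<c<C<\infty$ such that
$$c\,n^{1/3}\le I[L_n^-;L_n^+]\le C\,n^{1/3}\qquad\text{for all }n\ge1 .$$

*Proof.* The lower bound is Proposition 2. For the upper bound, I treat one side of the cones first and then assemble the whole.

*One side.* In the coordinates of Section 5.1, let $Y^+=(h(i,0))_{1\le i\le n}$ and $Y^-=(h(0,-j))_{1\le j\le n}$. Let $W=(W^-,W^+)$, and let $N$ be the least power of two exceeding $2n$. The extrema in (4) are unchanged when restricted to $D\cup\{0\}$, for any $D$ containing the relevant roots. So Lemma 5 applies.

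By Lemma 4, for $j\ge2$ the interval $(j\ell,(j+1)\ell]$ is mixed with probability at most $C\min\{1,(\ell/j^2)^{5/12}\}$. Sum this over dyadic $\ell\le N/j$, and then over $j$. The intervals with $j\le1$ number $O(\log N)$, so
$$\mathbf EM\le C\log N+C\sum_{j\le N^{1/3}}\Big(1+\log\frac N{j^3}\Big)+C\sum_{j>N^{1/3}}\Big(\frac{N^{1/3}}j\Big)^{5/4}\le Cn^{1/3}.$$
Therefore
$$I[Y^-;Y^+\mid W]\le Cn^{1/3}.\tag{9}$$

*The even sublattice.* Return to the original coordinates. The staircase $\Gamma$ has three parts: the half running south-east from $(0,-1)$, its mirror image running north-west from $(-1,0)$, and the two edges between them. Those edges carry the bits $O=X(0,0)$. Let $\tilde Y^\pm$ be the analogues of $Y^\pm$ for the mirror half. They satisfy (9) by Proposition 1(b).

Put $P^\pm=(O,Y^\pm,\tilde Y^\pm)$. The even part of $L_n^+$ consists of the cells with $i,j\ge0$ and $1\le i+j\le n$. By the forward rule, it is a function of $(P^+,W^+)$. By the half-turned rule, the even part of $L_n^-$ is a function of $(P^-,W^-)$.

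Now $W^+$ is independent of $(P^-,W^-)$, and $W^-$ is independent of $(P^+,W^+)$. The chain rule therefore bounds the information between the even parts by
$$I[P^-,W^-;P^+,W^+]=I[P^-;P^+\mid W].$$
Given $W$, the three parts of $\Gamma$ are independent. So the right side equals
$$H[O]+I[Y^-;Y^+|W]+I[\tilde Y^-;\tilde Y^+|W]\le Cn^{1/3}.$$

*Both sublattices.* After a shift by one time step, the odd parts of the two cones are contained in even cones of depth $n+1$. The sublattices are independent, so their contributions add. ∎

**Corollary 1.** The untruncated cones of the gas have infinite predictive information, and hence infinite statistical complexity. At depth $n$, the ratio $I_n/\mathcal C_n$ is of exact order $n^{-2/3}$.

*Proof.* The untruncated information is at least every $I_n$, and the complexity is at least the information (Shalizi, 2003). The ratio follows from Theorems 1 and 2. ∎

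## 6 Conclusion

The gas has four symbols, a nearest-neighbor Markov rule, and no spatial correlations at any fixed time. Even so, no finite depth captures its local causal states. An optimal predictor must store order $n$ bits, of which only order $n^{1/3}$ are shared with the future. The gap between these two quantities, called crypticity by Crutchfield, Ellison and Mahoney (2009), here makes up almost all of the complexity. The growth of the predictive information, meanwhile, distinguishes the gas from its diffusive variant.

I have proved the law $I_n\asymp n^{1-1/z}$ only for the gas, and only its lower half for the diffusive variant. For other fields it remains a heuristic. I also do not know whether $n^{-1/3}I_n$ converges.
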